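# Sharp Limits on Scale Sensitivity in Low-Bit Quantization: Curvature of the Error Landscape Beyond Gaussian Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

Von Berg, Datres, Kneißl and Kutyniok measure the sensitivity of a uniform quantizer to its scale by a normalized curvature $\kappa$ at the optimum. They observe numerically that $\kappa$ decays with the bit-width $B$ for Gaussian weights, and ask for lower sensitivity at no cost in reconstruction error. We determine how much the shape of the weight distribution can achieve.

For every symmetric log-concave law and $N=2m+1\ge4$ levels,
$$\kappa\ge\frac{6m}{4m^3+3m+1},$$
and $\kappa\ge2/e$ for ternary grids. Each bound is attained by exactly one law, up to dilation. The optimal order is $4^{-B}$, against $B^24^{-B}$ for Gaussian weights and $2^{-B}$ for uniform weights. This reverses a published comparison of the last two. For scale errors of fixed relative size, we find the exact trade-off between reconstruction error and the decay exponent of the sensitivity.

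We also show that all symmetric $(-1/\alpha)$-concave laws have a unique optimal scale if and only if $\alpha\ge N$. For log-concave laws, that scale decreases with every added level.

## 1 Introduction

Post-training quantization (PTQ) stores each weight of a network as a small integer times a shared scale. The scale is usually set by a heuristic, so it matters how much is lost when it is slightly wrong.

Von Berg et al. [1] study this question for Gaussian weights. They reduce the layerwise round-to-nearest (RTN) loss to a scalar objective and prove that it has a unique, nondegenerate minimizer. They then compute its curvature and propose the observed decay as a benchmark: future methods should be less sensitive at the same bit-width and reconstruction quality.

On a fixed uniform grid, the scalar objective depends only on the weight distribution, which regularization and preprocessing can change. We therefore optimize the benchmark over all symmetric log-concave laws. This class contains the Gaussian, truncated Gaussian, Laplace and uniform models, and it allows the law to be tailored to the bit-width.

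**Paper Roadmap.** Section 2 discusses earlier work and Section 3 fixes the setting. Section 4 states the results, and Section 5 gives values at low precision. All proofs are in the appendix.

**Contributions.**

1. **The minimal curvature.** We find the least curvature and its unique extremal law for every $N\ge3$ (Theorem 1). The Gaussian exceeds it by a factor of order $B^2$ (Proposition 2).
2. **The most sensitive weights.** The uniform law maximizes the second derivative among all symmetric unimodal laws. There are log-concave weights for which one extra bit multiplies $\kappa$ by at least $c2^B$ (Theorem 3).
3. **Finite scale errors.** We determine the best decay exponent under a given error budget (Theorem 4).
4. **The range of the landscape theorem.** We locate the exact concavity threshold for uniqueness (Theorem 5), and prove one-level monotonicity of the optimal scale (Theorem 6).

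## 2 Related Work

**Scale selection and sensitivity.** Clipping rules are commonly derived by modeling the rounding error as uniform noise [2, 3]. That model ignores the position of the density relative to the rounding thresholds, which determines our extremal laws. Exact scale search for a given weight vector is studied in [4].

Shkolnik et al. [5] state that uniform weights are less sensitive than Gaussian ones, as measured by the second derivative at the optimal step. For the uniform law on $[-a,a]$, they evaluate this derivative at the approximate step $a/m$ and obtain $1/2$. At the exact step $a/(m+\frac12)$, their formula gives $m$, which Theorem 3 shows to be the largest possible value. Their experiments are not in question.

**Optimal uniform scalar quantization.** Max [6] gave the optimality conditions, and Hui and Neuhoff [7] the asymptotics of the optimal step. For freely placed levels, log-concavity implies uniqueness [8, 9], but those theorems do not cover equally spaced levels.

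For uniform quantizers, Na and Neuhoff prove convexity for particular densities and even $N$ [10]. They also show, for particular densities, that the step decreases from $N$ to $N+2$ levels, and from $N$ to $N+1$ for the Laplace law and large $N$ [11]. Proposition 1 of [1] treats the Gaussian with odd $N$. Its interpolation in $m$ does not pass through the even-level quantizers.

Our kernel $P$ below is the function $P_m$ from the proof of that proposition when $m$ is an integer. We know of no earlier sharp curvature bound over a class of distributions.

## 3 Notation and Preliminaries

**Notation.** Fix $N\ge3$ and put
$$m=\tfrac{N-1}2,\qquad v=m-\tfrac12,\qquad \Gamma_N=\{-m,-m+1,\dots,m\}.$$
The $B$-bit grid of [1] has $N=2^B-1$. *Thresholds* are the positive midpoints between consecutive levels, so $v$ is the last threshold. Constants $c,C>0$ may vary between occurrences.

For $3<\alpha<\infty$, let $\mathcal L_\alpha$ be the set of laws with density $g^{-\alpha}$, where $g:\mathbb R\to(0,\infty]$ is even and convex. These are the symmetric $(-1/\alpha)$-concave densities [12]. The classes shrink as $\alpha$ grows, and their intersection $\mathcal L_\infty$ consists of the symmetric log-concave laws.

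**Post-training quantization.** For a symmetric random weight $\vartheta$, set
$$\mathcal E(s)=\mathcal E_N(s)=\mathbb E\,\operatorname{dist}(\vartheta,s\Gamma_N)^2 .$$
A row of independent copies of $\vartheta$ has a vector $e$ of independent, centered RTN residuals. Hence $\mathbb E\|e^\top X\|^2/\operatorname{tr}(XX^\top)=\mathcal E(s)$ for every fixed calibration matrix $X\ne0$. For standard Gaussian weights, $\mathcal E$ is the limiting objective of [1].

When the minimizer $s^*=s_N^*$ is unique, the normalized loss and the curvature of [1] are
$$D_N=\frac{\mathcal E(s^*)}{\mathbb E\vartheta^2},\qquad \kappa_N=\frac{(s^*)^2\mathcal E''(s^*)}{\mathbb E\vartheta^2}.$$
The finite-window sensitivity used in the experiments of [1] corresponds to
$$C_N(\delta)=\frac{\mathcal E((1+\delta)s^*)+\mathcal E((1-\delta)s^*)-2\mathcal E(s^*)}{\delta^2\,\mathbb E\vartheta^2}.$$
All three are invariant under dilation of $\vartheta$. Theorem 5 shows that they are well defined on $\mathcal L_\infty$.

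## 4 Theoretical Results

### 4.1 The minimal curvature

Let $F_m$ be the law with density
$$\frac1{2m}\min\{1,e^{-2(|x|-v)}\}.$$
It is flat up to the last threshold and has exponential tails.

**Theorem 1.** *For every law in $\mathcal L_\infty$,*
$$\kappa_3\ge\frac2e,\qquad\qquad \kappa_N\ge\frac{6m}{4m^3+3m+1}\quad(N\ge4).$$
*Equality holds exactly for Laplace laws when $N=3$, and exactly for dilations of $F_m$ when $N\ge4$. The law $F_m$ has $s_N^*=1$, $\mathcal E_N''(1)=\frac12$ and $D_N=(m+1)/(4m^3+3m+1)$.*

For comparison, we identify the decay observed in [1]. The first relation below is known [7].

**Proposition 2.** *For standard Gaussian weights and odd $N\to\infty$,*
$$(ms_N^*)^2\sim4\ln m,\qquad \kappa_N\sim\frac{8\ln^2m}{3m^2}.$$

The Gaussian curvature can thus be lowered by a factor $(\frac{16}9+o(1))\ln^2m$, and no further. For large $N$ this also lowers the loss: $N^2D_N\to1$ for $F_m$, whereas $N^2D_N\to\infty$ for the Gaussian.

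### 4.2 The most sensitive weights

**Theorem 3.**

1. *Let $\vartheta$ have a symmetric unimodal density and finite variance. Suppose that $\mathcal E'(s)=0$ and that the density is continuous at $sy$ for every threshold $y$. Then $\mathcal E''(s)\le m$, with equality exactly when $\vartheta$ is uniform on $[-Ns/2,Ns/2]$.*
2. *For $N$ above an absolute constant, every law in $\mathcal L_\infty$ has $\kappa_N\le8\ln^2N/m$. The uniform law has $\kappa_N=12m/N^2$.*
3. *For large $m$, the law $F_m$ satisfies $\kappa_{2N+1}\ge cm\,\kappa_N$.*

Exponential decay in $B$ therefore holds uniformly over $\mathcal L_\infty$, with extreme rates $4^{-B}$ and $2^{-B}$. The decay need not be monotone, since $N\mapsto2N+1$ adds exactly one bit.

### 4.3 Finite scale errors

Curvature describes only infinitesimal errors. For errors of fixed size, low sensitivity and low loss compete.

**Theorem 4.** *Fix $0<\delta<1$ and $1<A\le\infty$, and put*
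$$\gamma=\Big(1-\frac{\delta}{1-A^{-1/2}}\Big)_+ .$$
*Every sequence of laws in $\mathcal L_\infty$, indexed by $N$, with $\limsup N^2D_N\le A$ satisfies*
$$C_N(\delta)\ge N^{-2\gamma-o(1)}.$$
*Some such sequence has $C_N(\delta)=N^{-2\gamma+o(1)}$. For Gaussian weights and odd $N$, $C_N(\delta)=N^{-2(1-\delta)^2+o(1)}$.*

The uniform law has $D_N=N^{-2}$, so $A$ is the loss relative to uniform weights. The Gaussian exponent can be beaten exactly when $A>\big(\frac{2-\delta}{1-\delta}\big)^2$. For small $\delta$, this is a price of about one bit.

### 4.4 Shape of the landscape

**Theorem 5.** *Let $3<\alpha\le\infty$.*

1. *If $\alpha>N$, every law in $\mathcal L_\alpha$ has a unique optimal scale. The loss strictly decreases before it and is nondecreasing after it, and $\kappa_N>0$.*
2. *If $\alpha=N$, the same holds, except that $\kappa_N=0$ for dilations of the density proportional to $\min\{1,|x|^{-N}\}$.*
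3. *If $\alpha<N$, some law in $\mathcal L_\alpha$ has at least two globally optimal scales.*

Thus $\mathcal L_\infty$ is the only class in this hierarchy on which uniqueness holds at all bit-widths.

**Theorem 6.** *Every law in $\mathcal L_\infty$ satisfies $s^*_{N+1}<s^*_N$ for all $N\ge3$.*

## 5 Values at Low Precision

The table lists $\kappa_N$, with $D_N$ in parentheses. The Gaussian column evaluates the formulas of [1]. No proof uses these numbers.

| $B$ | Extremal law of Theorem 1 | Gaussian | Uniform |
|---|---|---|---|
| 2 | 0.736 (0.264) | 1.01 (0.190) | 1.333 (0.111) |
| 3 | 0.153 (0.034) | 0.46 (0.047) | 0.735 (0.020) |
| 4 | 0.030 (0.0057) | 0.18 (0.013) | 0.373 (0.0044) |

At two bits, no symmetric log-concave law lowers the Gaussian curvature by as much as 28%. At three and four bits, the best reductions are about threefold and sixfold, and both come with a smaller loss.

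## 6 Limitations and Future Work

The results concern the expected RTN loss for independent, identically distributed symmetric weights. They do not cover error compensation as in GPTQ, and we give no procedure that moves trained weights to the extremal laws. The upper bound in Theorem 3(2) is sharp only up to a logarithmic factor. We leave open whether the uniform law maximizes $\kappa_N$ over $\mathcal L_\infty$ for every $N$.

# Appendix A: Theory

## A.1 Known results

The tail integral of an integrable log-concave function is log-concave [13]. We also need classical moment comparisons of Berwald–Borell type, whose proof we recall.

**Lemma 1.** *Let $F\ge0$ be nonincreasing, right-continuous and integrable on $[0,\infty)$. Put $p=F(0)>0$ and $M_k=\int_0^\infty y^kF$.*

- *If $F^{-1/\alpha}$ is convex and $\alpha>2$, then $pM_1\le\frac{\alpha-1}{\alpha-2}M_0^2$. Equality holds exactly when $F(y)=p(1+y/t)^{-\alpha}$ for some $t>0$.*
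- *If $F$ is log-concave, then $pM_1\le M_0^2$, with equality exactly when $F$ is exponential. Moreover $M_0M_2\le2M_1^2$.*

*Proof.* Let $\tilde F$ be the stated extremal function with the same $p$ and $M_0$. The function $F^{-1/\alpha}-\tilde F^{-1/\alpha}$, respectively $\ln(\tilde F/F)$, is convex and vanishes at $0$. So $F-\tilde F$ is nonnegative before some $y_0$ and nonpositive after it. Hence $\int(y-y_0)(F-\tilde F)\le0$, with equality only if $F=\tilde F$. This gives the bounds on $M_1$. For the last claim, apply the log-concave bound to the tail integral of $F$. ∎

## A.2 Critical points

Let $\rho$ be the nonincreasing density of $|\vartheta|$. Fix $s$. Then $U=|\vartheta|/s$ has density $f(u)=s\rho(su)$. Let $\nu=-df$ on $(0,\infty)$. Fubini's theorem gives $\int W\,d\nu=\int W'f$ for continuous, piecewise polynomial $W$ of degree at most three with $W(0)=0$. In particular,
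$$\int u\,d\nu=1,\qquad\int u^3d\nu=3\,\mathbb EU^2.$$

For $u>0$, let $q(u)$ be the nearest level, and put
$$r=u-q,\qquad P=\tfrac12q\,(\tfrac14-r^2).$$
The function $P$ is continuous, vanishes at $0$ and at the thresholds, and satisfies $P'=-qr$. It is nonnegative on $[0,m+\frac12]$ and negative beyond. Also
$$4P<u\qquad(0<u\le v).\tag{1}$$
Indeed, $4P=0$ if $q=0$, and $4P=u(1-u)$ if $q=\frac12$. If $q\ge1$, then $4P\le q/2\le u$, and the two equalities cannot hold together.

**Lemma 2.** *We have*
$$\mathcal E'(s)=-2s\,\mathbb E[q(U)r(U)]=2s\int P\,d\nu .$$
*If $\mathcal E'(s)=0$ and $f$ is continuous at the thresholds, then*
$$\mathcal E''(s)=2\int uqr\,d\nu .$$

*Proof.* The first formula follows by differentiating under the expectation. At a threshold $y$, the functions $q$ and $q^2$ jump by $1$ and $2y$. Therefore
$$\mathcal E'(s)=-2\sum_y\int_{sy}^\infty(x-2sy)\rho(x)\,dx+\mathbf 1_{\{N\text{ even}\}}\big(\tfrac s2-\mathbb E|\vartheta|\big).$$
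Differentiating gives $\mathcal E''(s)=2\mathbb Eq^2-2\sum_yy^2f(y)$.

The function $uqr$ has derivative $q^2+2qr$ between thresholds and jumps by $-y^2$ at $y$. So $\int uqr\,d\nu=\mathbb Eq^2+2\mathbb E[qr]-\sum_yy^2f(y)$, and the middle term vanishes at a critical point. ∎

Now let the law be in $\mathcal L_\alpha$, and let $\omega\le\infty$ be the end of its support. Call $s$ *active* if $sv<\omega$. In that case $f$ is continuous at all thresholds. Moreover $d\nu=\lambda f\,du$, apart from a possible atom at $\omega/s$, where $\lambda=-f'/f$ is defined using right derivatives.

For active $s$, put
$$p=f(v),\qquad M_k=\int_v^\infty(u-v)^kf,\qquad \ell=M_1/M_0,$$
$$a=\int_{(v,\infty)}r\,d\nu=M_0-\frac p2,\qquad b=\int_v^\infty rf=(\ell-\tfrac12)M_0 .$$
Note that $\int_{(v,\infty)}(r^2-\frac14)\,d\nu=2b$.

For a level $0<n<m$, define the inner cell $I_n=[n-\frac12,n+\frac12]$ and
$$\pi_n=\int_{I_n}P\,d\nu=-n\int_{I_n}rf\ge0.$$
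At an active critical point, Lemma 2 gives
$$mb=\sum_n\pi_n,\qquad\text{hence}\quad b\ge0,\quad\ell\ge\tfrac12.\tag{2}$$
If $H$ is nondecreasing on $I_n$, then $r\,(H-H(n))\ge0$ there, so
$$\int_{I_n}rHf\ge-H(n)\,\pi_n/n.\tag{3}$$
Finally, if $f$ is a positive constant on an interval, it is constant from $0$ to that interval. This follows from the convexity and evenness of $f^{-1/\alpha}$, or of $-\ln f$.

**Lemma 3.** *If $\alpha\ge N$, then $\mathcal E''(s)>0$ at every active critical point, unless $\alpha=N$ and $f\propto\min\{1,(u/v)^{-N}\}$.*

*Proof.* Read $\frac{\alpha-1}{\alpha-2}$ as $1$ when $\alpha=\infty$. Since $\frac{\alpha-1}{\alpha-2}\le\frac{N-1}{N-2}=\frac mv$, Lemma 1 applied to $f(v+\cdot)$ gives $vp\le mM_0/\ell$. Thus
$$\int_{(v,\infty)}ur\,d\nu=mM_0-\frac{vp}2+2b\ \ge\ \Big(2+\frac m\ell\Big)b,\tag{4}$$
and the inequality is strict if $\alpha>N$.

Let $h=u\lambda$, which is nondecreasing if $\alpha=\infty$. If $f=g^{-\alpha}$, then $h=\alpha(1-k/g)$, where $k=g-ug'$ is nonincreasing. Hence $\min\{h,\alpha\}$ is nondecreasing, and once $h$ exceeds $\alpha$ it stays above $\alpha$.

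Put $\eta=2+v/\ell$. By (2), $\eta\le N\le\alpha$. Also
$$\int_v^\infty(u-v)hf\le\int_{(v,\infty)}u(u-v)\,d\nu=2M_1+vM_0=\eta M_1.$$
If $h$ exceeded $\eta$ somewhere in $[0,v]$, it would do so on the rest of the support, contradicting this bound. So on $[0,v]$, the function $h$ is at most $\eta$ and is nondecreasing. By (2)–(4),
$$\tfrac12\mathcal E''(s)\ge\Big(2+\frac m\ell\Big)mb-\eta\sum_n\pi_n=\frac{mb}{2\ell}\ge0.$$

Suppose $\mathcal E''(s)=0$. Then $\alpha=N\ge4$, $b=0$, and equality holds in Lemma 1. Since $\pi_{m-1}=0$, the density $f$ is constant on $[0,v]$. Beyond $v$, we have $f(v+y)=p(1+y/t)^{-N}$ with $t/(N-2)=\ell=\frac12$. Hence $t=v$, which is the stated exception. ∎

**Lemma 4.** *Suppose $\mathcal E''>0$ at every active critical point. Then there is exactly one such point $s^*$, and it is the unique minimizer. Moreover $\mathcal E'<0$ before $s^*$ and $\mathcal E'\ge0$ after it.*

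*Proof.* We have $\mathcal E'(0+)=-2m\mathbb E|\vartheta|<0$. The derivative is also positive at some active scale:

- If $\omega=\infty$, this follows from $\liminf_{s\to\infty}\mathcal E(s)\ge\mathbb E\vartheta^2=\mathcal E(0+)$.
- If $\omega<\infty$, take $s=\omega/m$. Then $\nu$ is carried by $(0,m]$ and charges $(v,m]$, so $\int P\,d\nu>0$.

Every active zero of the continuous function $\mathcal E'$ is a strict upcrossing, so there is exactly one. At inactive scales, $\nu$ is carried by $(0,v]$, so $\mathcal E'\ge0$. ∎

Lemmas 3 and 4 prove Theorem 5(1), which we now use freely.

## A.3 Proof of Theorem 1

Take $s=s^*$, so that $\kappa_N=\mathcal E''(s)/\mathbb EU^2$. The function $\lambda$ is nondecreasing, and $p=\nu((v,\infty))\ge\lambda(v)M_0$. Lemma 1 and (2) therefore give
$$\lambda\le\frac p{M_0}\le\frac1\ell\le2\ \text{ on }[0,v],\qquad a\ge\frac b\ell,\qquad M_2-M_1\le2\ell b.\tag{5}$$

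**The case $N=3$.** There are no inner cells, so $b=0$ and $M_1=M_0/2$. By the identity in (4) and by (5),
$$\mathcal E''(s)=2M_0-p/2\ge M_0.$$
Let $\tilde f(u)=2M_0e^{1-2u}$. By (5), $f\le\tilde f$ on $[0,\frac12]$, and
$$\int_{1/2}^\infty u^2f=M_2+M_1+\tfrac14M_0\le\tfrac54M_0=\int_{1/2}^\infty u^2\tilde f .$$
Hence $\mathbb EU^2\le\int_0^\infty u^2\tilde f=eM_0/2$, which gives $\kappa_3\ge2/e$.

Equality forces $f=\tilde f$ on $[0,\frac12]$ and $p=2M_0$. Lemma 1 then gives $f=\tilde f$ everywhere. Conversely, $f=2e^{-2u}$ has $b=0$ and attains the bound.

**The case $N\ge4$.** Now $m\ge\frac32$. Put $w=m^2+\frac34+\frac1{4m}$. The claim is $\kappa_N\ge3/(2w)$, which is equivalent to
$$\Psi:=\int(4w\,uqr-u^3)\,d\nu\ge0.$$
Since $4uqr=u+(4q^2-1)r-8P$ and $\int P\,d\nu=0$, we have
$$\Psi=\int\psi\,d\nu,\qquad\psi=w(4q^2-1)r+u(w-u^2).$$
We bound this integral cell by cell and combine the bounds through (2).

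*Step 1: $\ell\le m$.* Suppose not. Then (5) gives $f(0)\le ep$. As $P\le m/8$ on $[0,v]$, (2) yields $b\le(e-1)p/8$. But (5) also gives $b\ge(\ell-\frac12)\ell p\ge\frac32p$, a contradiction.

*Step 2: the last cell.* Substituting $u=m+r$ gives
$$\psi=(4m^4+m)r-3m(r^2-\tfrac14)+(\tfrac14-r^3).$$
From $\int_{(v,\infty)}(r^3+\frac18)\,d\nu=3(M_2-M_1+\frac14M_0)$ and (5), we obtain
$$\int_{(v,\infty)}(\tfrac14-r^3)\,d\nu=-\tfrac34a-3(M_2-M_1)\ge-\tfrac34a-6\ell b .$$
Let $c_m=4m^4+m-\frac34\ge4m^4$. By Step 1,
$$\int_{(v,\infty)}\psi\,d\nu\ge c_ma-6(m+\ell)b\ge c_m\Big(a-\frac b\ell\Big)+\Big(\frac{4m^3}\ell-12\Big)mb.\tag{6}$$

*Step 3: the inner cells.* Let $\frac12\le n\le m-1$. By (3) with $H=\lambda$, and by (5),
$$\int_{I_n}w(4n^2-1)r\,d\nu\ge-w\Big(4n-\frac1n\Big)\frac{\pi_n}\ell .$$
Here $4wn\le4w(m-1)\le4m^3-4m^2+3m-2$, and $w/n\ge m+1$. On $[0,v]$ we have $w-u^2\ge m+\frac12$, so (1) gives $u(w-u^2)\ge(4m+2)P$. Therefore
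$$\int_{I_n}\psi\,d\nu\ge\Big(4m+2-\frac{4m^3-4m^2+2m-3}\ell\Big)\pi_n.\tag{7}$$

*Step 4: the zero cell.* This cell exists only for odd $N$, so $m\ge2$. On it, $\psi=-u^3$. Its contribution is $-Z$, where $Z\le\lambda(\frac12)f(0)/64$. Since $\int_{I_1}P\,du=\frac1{12}$ and $\lambda\le2$ on $[0,\frac32]$,
$$\pi_1\ge\lambda(\tfrac12)f(0)e^{-3}/12.$$
Hence $Z\le\frac{3e^3}{16}\pi_1\le4mb$. For even $N$, set $Z=0$.

*Step 5: summation.* Combining (2), (6), (7) and $\ell\le m$ gives
$$\Psi\ge c_m\Big(a-\frac b\ell\Big)+\Big(8m-12+\frac3m\Big)mb-Z .$$
The second bracket is at least $2$ for $m\ge\frac32$, and at least $\frac{11}2$ for $m\ge2$. Thus
$$\Psi\ge c_m(a-b/\ell)+mb\ge0.$$

Equality forces $a=b=0$. Then $\pi_{m-1}=0$, so $f$ is constant on $[0,v]$. Also $p=2M_0$ and $\ell=\frac12$, so Lemma 1 gives $f(v+y)=pe^{-2y}$. This is $F_m$.

Conversely, take $F_m$ and $s=1$. Then $p=1/m$, $M_0=p/2$ and $M_1=M_2=p/4$. Both sides of the equation in (2) vanish, so $s^*=1$. Direct integration gives
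$$\mathcal E''(1)=\tfrac12,\qquad\mathbb EU^2=\frac w3,\qquad\mathbb Er^2=\frac{m+1}{12m},$$
and the stated values follow. ∎

## A.4 A technical lemma

**Lemma 5.** *Let the law be in $\mathcal L_\infty$ with $\mathbb E\vartheta^2=1$, and put $T(x)=\mathbb E(|\vartheta|-x)_+^2$ for $x\ge0$.*

1. *$T$ is log-concave and $T(x)\le e^{-\sqrt2x}$. For $x<\sqrt3$, we have $T(x)\ge c(x)>0$, independently of the law.*
2. *$\max\{T(ms),\frac{s^2}{12}(1-s)\}\le\mathcal E(s)\le T(ms)+\frac{s^2}{12}(1+s)$.*
3. *For $N$ above an absolute constant, $s^*\le2\sqrt2\ln N/m$ and $D_N\le\ln^2N/m^2$.*

*Proof.* (1) Lemma 1 applied to $\rho$ gives $\mathbb E|\vartheta|\ge1/\sqrt2$ and $\rho(0)\le\sqrt2$. The function $T/2$ is an iterated tail integral of $\rho$, hence log-concave. The upper bound follows from $T(0)=1$ and $T'(0)\le-\sqrt2$.

For the lower bound, take $s=1$ and $x<z<\sqrt3$. Then $\int_{u>z}u^3d\nu\ge3-z^2$, so
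$$3T(x)=\int(u-x)_+^3\,d\nu\ge(1-x/z)^3(3-z^2).$$

(2) Let $J(s)=\mathbb E\operatorname{dist}(\vartheta,s(m+\mathbb Z))^2$. Pointwise comparison gives $\max\{T(ms),J(s)\}\le\mathcal E(s)\le T(ms)+J(s)$. The primitive of $\operatorname{dist}(u,m+\mathbb Z)^2-\frac1{12}$ that vanishes at $0$ is bounded by $\frac1{24}$ in absolute value. Hence $|J(s)/s^2-\frac1{12}|\le f(0)/24\le s/12$.

(3) Put $s_1=\sqrt2\ln N/m$. For large $N$,
$$\mathcal E(s_1)\le N^{-2}+\tfrac1{12}s_1^2(1+s_1)<\tfrac13s_1^2(1-2s_1)\le\mathcal E(2s_1).$$
Since $\mathcal E$ decreases on $(0,s^*]$, both claims follow. ∎

## A.5 Proof of Proposition 2

Let $\varphi$ and $\bar\Phi$ be the Gaussian density and tail, and put $x_j=(m+j+\frac12)s$. Corollary 2 and the proof of Proposition 1(iii) in [1] give
$$\mathcal E(s)=\frac{s^2}{12}+\frac{s^2}{\pi^2}\sum_{k\ge1}\frac{(-1)^k}{k^2}e^{-2\pi^2k^2/s^2}+4s\sum_{j\ge0}\big[\varphi(x_j)-x_j\bar\Phi(x_j)\big].$$
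At $s=s^*$, Lemma 5 gives $s\to0$ and $T(ms)\to0$, so $x_0\to\infty$. Let $S=\sum_j\varphi(x_j)$. Differentiating and using $x\bar\Phi(x)\sim\varphi(x)$, we find
$$\frac s6\sim4\sum_j[2x_j\bar\Phi(x_j)-\varphi(x_j)]\sim4S,\qquad s\,\mathcal E''(s)=O(s)+(4+o(1))\sum_jx_j^2\varphi(x_j).$$

Comparison with an integral gives $\bar\Phi(x_0)/s\le S\le\varphi(x_0)+\bar\Phi(x_0)/s$. Thus $s^2\le C\varphi(x_0)$, and so $sx_0\to0$. The same comparison now yields $S\sim\varphi(x_0)/(sx_0)$ and $\sum_jx_j^2\varphi(x_j)\sim x_0^2S$.

It follows that $s^2\sim24\varphi(x_0)/x_0$ and $\mathcal E''(s)\sim x_0^2/6$. As $s\sim x_0/m$, the first relation gives $x_0^2\sim4\ln m$. The second gives $\kappa_N\sim x_0^4/(6m^2)$. ∎

## A.6 Proof of Theorem 3

(1) Expanding with $u=q+r$ verifies the identity
$$mu-2uqr-2NP=q(2q-1)(r-\tfrac12)^2+(m-q)(u-4P).$$
By (1), the right side is positive for all $u>0$ except $u=m+\frac12$, where it vanishes. By Lemma 2, the left side has $\nu$-integral $m-\mathcal E''(s)$. So $\mathcal E''(s)\le m$, with equality exactly when $\nu$ is a single atom at $m+\frac12$.

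(2) Combine part (1) with Lemma 5(3). The uniform law of variance one has $s^*=2\sqrt3/N$.

(3) Quantize $F_m$ with $2N+1$ levels. The top level is now $N$, and $P$ refers to this grid. Put $\tau=(m-\frac12)/s$ and $\lambda=2s$. Then $f(0)=s/m$ and
$$d\nu=\lambda f(0)e^{-\lambda(u-\tau)}\mathbf 1_{\{u>\tau\}}du .$$
Write $\tau=N-\xi$ with $\xi\in[\frac32,\frac52]$. As $m\to\infty$, we have $\lambda\to1$ and, uniformly in $\xi$,
$$\frac2N\int_0^\infty P(\tau+y)e^{-\lambda y}dy\ \to\ G(\xi):=\int_0^\infty\big[\tfrac14-\operatorname{dist}(y-\xi,\mathbb Z_{\le0})^2\big]e^{-y}dy .$$
The left side has the sign of $\mathcal E'_{2N+1}(s)$.

Integration gives $G(\frac12)=-1$, and $G(\xi+1)=3/e-1+G(\xi)/e$ at positive half-integers. Hence
$$G(\tfrac32)=2/e-1<0<2/e+2/e^2-1=G(\tfrac52).$$
Since $G$ is continuous, the optimal $\xi$ eventually lies in a fixed compact subset of $(\frac32,\frac52)$. There $P(\tau)\ge cm$. Integrating by parts and using $\int P\,d\nu=0$,
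$$\mathcal E''_{2N+1}(s^*)=-2\int uP'\,d\nu=2\lambda f(0)\Big[\tau P(\tau)-\lambda\int_0^\infty yP(\tau+y)e^{-\lambda y}dy\Big].$$
The last integral is $O(m)$, so $\mathcal E''_{2N+1}(s^*)\ge cm$. Also $s^*_{2N+1}\to\frac12$. Comparing with $s_N^*=1$ and $\mathcal E''_N(1)=\frac12$ proves the claim. ∎

## A.7 Proof of Theorem 4

Normalize $\mathbb E\vartheta^2=1$ and put $L=ms^*$. Lemma 5 gives $T(L)\le D_N\to0$ and $N^2D_N\ge(1-o(1))L^2/3$. Hence
$$\liminf L\ge\sqrt3,\qquad\limsup L\le\sqrt{3A}.\tag{8}$$
It also gives
$$T((1-\delta)L)-N^{-2+o(1)}\le\delta^2C_N(\delta)\le2T((1-\delta)L)+N^{-2+o(1)}.\tag{9}$$

**Lower bound.** Fix $0<\varepsilon<\min\{\delta,1-A^{-1/2}\}$ and $0<z<\sqrt3$. Since $\mathcal E((1-\varepsilon)s^*)\ge\mathcal E(s^*)$, Lemma 5(2) and (8) give, for large $N$,
$$T((1-\varepsilon)L)\ge(2\varepsilon-\varepsilon^2-o(1))\frac{(s^*)^2}{12}\ge c_\varepsilon N^{-2}.$$
If $(1-\delta)L\le z$, then $T((1-\delta)L)\ge c(z)$, and we set $t_N=0$. Otherwise, log-concavity of $T$ between $z$ and $(1-\varepsilon)L$ gives
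$$T((1-\delta)L)\ge c_{\varepsilon,z}N^{-2t_N},\qquad t_N=\frac{1-\delta-z/L}{1-\varepsilon-z/L}.$$
The fraction increases with $L$, so (8) implies
$$\limsup t_N\le\frac{(1-\delta-z/\sqrt{3A})_+}{1-\varepsilon-z/\sqrt{3A}} .$$
The right side tends to $\gamma$ as $\varepsilon\to0$ and $z\to\sqrt3$. Since $\gamma<1$, (9) proves the bound.

**Sharpness.** For $A=\infty$, take the Laplace law. Then $T(x)=e^{-\sqrt2x}$, so $T((1-\delta)L)=T(L)^{1-\delta}\le D_N^{1-\delta}$, and (9) applies.

For $A<\infty$, put $L_0=\sqrt{3A}$ and $\chi(x)=(x-\sqrt3)_+/(L_0-\sqrt3)$. Take $\rho(x)\propto N^{-2\chi(x)}$, dilated by a factor $1+o(1)$ to have unit variance. Then $T(x)=N^{-2\chi(x)+o(1)}$, uniformly on compact sets.

Testing the scales $(L_0+\varepsilon)/m$ in Lemma 5(2) gives $\limsup N^2D_N\le A$. So $\limsup L\le L_0$ by (8), while $T(L)\le D_N$ gives $\liminf L\ge L_0$. As $\chi((1-\delta)L_0)=\gamma$, (9) proves sharpness.

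For the Gaussian, insert $\ln T(x)\sim-x^2/2$ and $L^2\sim4\ln N$ into (9). ∎

## A.8 Proof of Theorem 5

Part (1) was proved in Section A.2.

(2) By Lemmas 3 and 4, only $\rho\propto\min\{1,x^{-N}\}$ remains, with $N\ge4$. For this density, $\mathcal E'(s)$ has the sign of $V(1/s)$, where
$$V(\tau)=\int_\tau^\infty P(u)\,u^{-N-1}du.$$
At $s=1/v$, all $\pi_n$ vanish and $\ell=v/(N-2)=\frac12$. Hence $V(v)=0$.

The signs of $P$ show that $V$ is nonincreasing on $(0,m+\frac12)$, strictly decreasing near $v$, and negative on $[m+\frac12,\infty)$. So $\mathcal E'$ is negative before $1/v$ and positive after it. At that scale, $u\,d\nu=Nf\,\mathbf 1_{\{u>v\}}du$, and Lemma 2 gives $\mathcal E''=2Nmb=0$.

(3) For $t>0$, let $\vartheta_t$ have density proportional to
$$\big(1+(|x|-1)_+/t\big)^{-\alpha}.$$
These laws lie in $\mathcal L_\alpha$. Suppose that each has a unique optimal scale $s(t)$.

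The quantity $\sqrt{\mathcal E(s)}$ is $1$-Lipschitz in the law for the Wasserstein distance $W_2$, uniformly in $s$. For any symmetric density of finite variance,
$$\inf\mathcal E<\mathcal E(0+)\le\liminf_{s\to\infty}\mathcal E(s).$$
Therefore, when such laws converge in $W_2$, their minimizers stay in a compact subset of $(0,\infty)$ and accumulate only at minimizers of the limit. Since $\alpha>3$, dominated convergence lets us apply this in three ways:

- The map $t\mapsto s(t)$ is continuous.
- As $t\to0$, the law tends to the uniform law on $[-1,1]$, so $s(t)\to2/N<1/v$.
- As $t\to\infty$, the law of $\vartheta_t/t$ tends to the density proportional to $(1+|x|)^{-\alpha}$, so $s(t)\to\infty$.

Hence $s(t)=1/v$ for some $t$. At this critical point $\nu$ vanishes on $(0,v]$, so $b=0$ and $\ell=\frac12$. Equality in Lemma 1 gives $p=2\frac{\alpha-1}{\alpha-2}M_0$. The identity in (4) then yields
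$$\mathcal E''(s(t))=2mvM_0\Big(\frac{N-1}{N-2}-\frac{\alpha-1}{\alpha-2}\Big)<0,$$
which is impossible at a minimizer. So some $\vartheta_t$ has at least two optimal scales. ∎

## A.9 Proof of Theorem 6

For uniform laws, $s_N^*=2\omega/N$, so assume the law is not uniform. Take $s=s_N^*$.

We first show that $\omega/s>m+\frac12$. Otherwise $P\ge0$ on the support of $\nu$, and $\int P\,d\nu=0$ forces $f$ to be a positive constant on $(v,m+\frac12)$. The law would then be uniform.

Extend $f$ evenly. For $\mu\in[m,m+\frac12]$ and $0\le x\le\mu$, define
$$\beta(x)=\int_{-1/2}^{1/2}t\,\frac{f(x+t)}{f(x)}\,dt,$$
$$R(\mu)=\int_{-1/2}^\infty t\,\frac{f(\mu+t)}{f(\mu)}\,dt+\sum_{1\le k\le\mu}\Big(1-\frac k\mu\Big)\frac{f(\mu-k)}{f(\mu)}\,\beta(\mu-k).$$
By Lemma 2,
$$\mathcal E'_{2\mu+1}(s)=-2s\mu f(\mu)R(\mu)\qquad\text{for }\mu\in\{m,m+\tfrac12\}.$$
So $R(m)=0$, and it suffices to prove $R(m+\frac12)<0$.

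By log-concavity, $t\,f(x+t)/f(x)$ is nonincreasing in $x$ for either sign of $t$. Hence the first term of $R$ is nonincreasing. So is $\beta$, and $\beta\le\beta(0)=0$. In each summand, the two factors in front of $\beta$ are nonnegative and nondecreasing in $\mu$. Thus every term of $R$ is nonincreasing.

If $R(m+\frac12)=0$, every term takes the same value at both endpoints. For the first term, this forces $f(u+\frac12)/f(u)$ to be constant on $(v,\infty)$. The concave function $\ln f$ is then affine there, with negative slope, and so $\beta(v)<0$. Since $1-1/\mu$ strictly increases, the term $k=1$ is strictly smaller at $m+\frac12$ than at $m$. This is a contradiction.

Hence $\mathcal E'_{N+1}(s_N^*)>0$, and Theorem 5(1) gives $s^*_{N+1}<s^*_N$. ∎
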